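# HOW OFTEN DOES THE EFFICIENT DECISION SET COLLAPSE? THE CASE OF RANDOM INTEGER CRITERIA

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multiple objective linear program *collapses* when two efficient decisions have the same outcome. This article determines how likely this can be for a fixed number $p\ge2$ of criteria whose coefficients are independent and uniform on $\{-K,\dots,K\}$, $K\ge 2$. Over polytopes with integer vertices in $[0,k]^n$, where $n\ge p(k+1)$, the largest probability of collapsing has order $\min\{1,(nk/K)^p\log K\}$. For 0/1 polytopes the worst-case threshold is therefore $K\asymp n(\log n)^{1/p}$, and the unit cube attains it. The upper bound is an isolation lemma that holds for all weightings of the criteria at once. For two criteria and arbitrary polytopes in standard form with $n$ variables, in contrast, the range needed to make collapsing unlikely is $2^{\Theta(n)}$ in the worst case.

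*Key words.* Multiple objective linear programming, efficient outcome set, collapsing, isolation lemma, geometry of numbers.

## 1. INTRODUCTION

A multiple objective linear program has an efficient set $X_E$ in decision space and an efficient set $Y_E$ in outcome space. The criteria map the first onto the second, and in doing so they may lower the dimensions of faces. This phenomenon is known as collapsing; see, for instance, Dauer [5, 6] and Benson [1]. It is one of the main reasons that Benson [2] gives for his bicriteria algorithm OUTSET, which finds $Y_E$ by solving at most $4+2E$ linear programs, where $E$ is the number of edges of $Y_E$. His example is a ten-dimensional cube whose efficient faces, of dimension up to four, are flattened onto three segments.

For a fixed feasible set, however, almost every real matrix of criteria maps $X_E$ one-to-one onto $Y_E$. Collapsing depends on arithmetic coincidences, and continuous random models cannot detect it. This suggests a question. *How large must random integer coefficients be before collapsing disappears?*

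For one criterion, the answer is the isolation lemma of Mulmuley, Vazirani and Vazirani [14]. A random objective with coefficients from a range of size $K$ has a unique maximizer over a 0/1 polytope in $\mathbf R^n$, except with probability $n/K$. Klivans and Spielman [12] treated bounded integer vectors, and Gamarnik, Shah and Wei [8] treated general linear programs. Refinements are due to Ta-Shma [18] and Faber and Harris [7]. These results concern a single objective. An efficient set is swept out by a continuum of weighted sums, some of which necessarily produce ties, and the relevant weights depend on the random data.

The closest work on several criteria concerns the size of the outcome set. Black and Criado [3], adapting a perimeter argument of Kelner and Spielman [11], showed that a rotation-invariant random planar projection of a lattice polytope in $[0,k]^n$ has $O(nk)$ expected edges. Moitra and O'Donnell [13] bounded the expected number of all Pareto optimal points of a 0/1 problem by $O(n^{2p-2})$, for coefficients of bounded density and one arbitrary criterion.

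In this article we answer the question for fixed $p\ge2$ and independent coefficients uniform on $\{-K,\dots,K\}$. There are three main conclusions.

First, for every polytope with integer vertices in $[0,k]^n$, collapsing has probability $O((nk/K)^p\log K)$. The same argument shows that the outcome set has $O((nk)^{p-1})$ expected faces of dimension $p-1$, for every $K\ge2$. This extends the bound of [3] to any fixed number of criteria and to distributions without rotational symmetry.

Second, the probability bound has the correct order in $n$, $k$ and $K$ whenever $n\ge p(k+1)$. Among 0/1 polytopes, the cube used in [2] is the worst case up to a constant factor. The logarithm has no counterpart for one criterion. It is the same logarithm that appears in Katznelson's count of singular integer matrices [10].

Third, some hypothesis on the polytope is necessary. For polytopes in standard form, bounded subdeterminants give a polynomial threshold. Without any hypothesis, a range of order $n$ suffices for one criterion, but two criteria can require a range exponential in $n$.

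Section 2 contains notation and two preliminary lemmas. The upper bounds are proved in Section 3 and their sharpness in Section 4. Section 5 treats general polytopes. Section 6 gives an example, and Section 7 some closing remarks.

## 2. NOTATION AND PRELIMINARIES

Let $X\subseteq\mathbf R^n$ be a nonempty polytope, and let $C$ be a $p\times n$ matrix with columns $c^1,\dots,c^n$, where $p\ge2$. We consider the problem

$$\text{(P)}\qquad \text{VMAX}:\ Cx,\quad\text{s.t. } x\in X .$$

A point $x\in X$ is *efficient* if no $x'\in X$ satisfies $Cx'\ge Cx$ and $Cx'\ne Cx$. Let $X_E$ be the set of efficient points, $Y=CX$ and $Y_E=CX_E$. For $\lambda\in\mathbf R^p$, let $X(\lambda)$ be the face of $X$ on which $\langle\lambda,Cx\rangle$ is maximized. Then $X_E$ is the union of the faces $X(\lambda)$ with $\lambda>0$ [17].

**Definition 2.1.** Let $\delta=\max_{y\in Y_E}\dim\{x\in X\mid Cx=y\}$. Problem (P) *collapses* if $\delta\ge1$.

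If (P) does not collapse, then $C$ maps each efficient face of $X$ isomorphically onto an efficient face of $Y$. The sets $X_E$ and $Y_E$ then have the same facial structure.

**Definition 2.2.** Let $K\ge2$ be an integer. The matrix $C$ is *$(K,\varphi)$-random* if its columns are independent, lie in $\{-K,\dots,K\}^p$, and take each value with probability at most $\varphi K^{-p}$. It is *uniform* if its entries are independent and uniform on $\{-K,\dots,K\}$.

A uniform matrix is $(K,1)$-random. A *$k$-lattice polytope* is a polytope with integer vertices in $[0,k]^n$, where $k$ is a positive integer. Norms are Euclidean. Constants implied by $O(\cdot)$, $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $p$, on $\varphi$ and on the index $j$ introduced next.

An integer vector is *primitive* if its entries have greatest common divisor one. A *facet weight* is a primitive $\lambda\in\mathbf Z^p$ with $\dim CX(\lambda)=p-1$. For $j\ge0$, let $N_j$ be the number of facet weights with
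$$\dim X(\lambda)\ge p-1+j.$$
When $C$ and the edge directions of $X$ are rational, $Y$ has at most $N_0$ faces of dimension $p-1$.

The first lemma lets us detect collapsing on facets, even when $Y$ is not full-dimensional. Let
$$\hat X=X\times\{(u,v)\in\mathbf R^{2p}\mid u,v\ge0,\ u_i+v_i=1\text{ for all }i\}.$$

**Lemma 2.1.** *Assume that $X$ has rational edge directions and that $C$ is $(K,\varphi)$-random. Then $C$ extends to a $(K,O(1))$-random matrix $\hat C$ for $\hat X$ such that $\delta\ge j$ implies $N_j(\hat X,\hat C)\ge1$.*

*Proof.* Let $B_i$ consist of the $z\in\mathbf Z^p$ with $K/2<z_i\le K$ and $|z_l|\le K/(2p)$ for $l\ne i$. This set has $\gtrsim K^p$ elements. Choose the columns of $u_i$ and $v_i$ independently and uniformly from $B_i$ and $-B_i$. Their $p$ differences form a strictly diagonally dominant matrix, so $\hat C\hat X$ has dimension $p$.

Suppose that $\delta\ge j$. Then, for some $\lambda>0$, a $j$-dimensional convex subset of $X(\lambda)$ has a single image. Appending a maximizer from the second factor gives a $j$-dimensional subset of $\hat X$ that maps to one boundary point of $\hat C\hat X$. A facet through this point has a primitive outer normal $\lambda'$, because its direction space is spanned by images of edge directions. By the rank-nullity theorem, $\dim\hat X(\lambda')\ge p-1+j$. □

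We use standard facts about lattices from [4]. The *height* $h(S)$ of a rational subspace $S\subseteq\mathbf R^p$ is the determinant of the lattice $S\cap\mathbf Z^p$, with $h(\{0\})=1$. Always $h(S)\ge1$, and $h(\lambda^\perp)=|\lambda|$ for primitive $\lambda$. By a theorem of Schmidt [15], for $1\le r\le p-1$ and $H\ge1$,

$$\#\{S\mid \dim S=r,\ h(S)\le H\}\lesssim H^p. \tag{1}$$

Suppose that $S$ has dimension $r$ and is spanned by integer vectors of length at most $R$. The Voronoi cells of $S\cap\mathbf Z^p$ in $S$ then have volume $h(S)$ and radius at most $rR$. Comparing volumes gives

$$\#\{z\in S\cap\mathbf Z^p\mid |z|\le R\}\lesssim R^r/h(S). \tag{2}$$

From now on, set $R=2\sqrt p\,K$. For primitive $\lambda$, let $S(\lambda)$ be the span of the integer vectors in $\lambda^\perp$ of length at most $R$, and let
$$\rho(\lambda)=\max_{i,a}\mathbf P(\langle\lambda,c^i\rangle=a).$$

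**Lemma 2.2.** *Let $C$ be $(K,\varphi)$-random, let $\lambda$ be primitive, and put $S=S(\lambda)$ and $r=\dim S$. Then*

(a) $h(S)\le R^r$;

(b) $\rho(\lambda)\lesssim K^{r-p}/h(S)$;

(c) $|\lambda|\gtrsim h(S)K^{p-1-r}$.

*Proof.* Let $m_1\le\dots\le m_{p-1}$ be the successive minima of $\lambda^\perp\cap\mathbf Z^p$. Exactly $r$ of them are at most $R$, and independent vectors attaining these lie in $S$. Hadamard's inequality gives $h(S)\le m_1\cdots m_r$, which proves (a). By Minkowski's second theorem,
$$|\lambda|\gtrsim m_1\cdots m_{p-1}\ge h(S)R^{p-1-r},$$
which proves (c). Two points of $\{-K,\dots,K\}^p$ with the same value of $\langle\lambda,\cdot\rangle$ differ by an integer vector of $S$ of length at most $R$. Hence (b) follows from (2). □

## 3. UPPER BOUNDS

There are too many possible facet weights for a sharp union bound. We therefore group them by the subspace $S(\lambda)$ and project along this subspace. After the projection, Lemma 2.2(c) forces each relevant facet to have large area, so there can be only a few.

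Fix $j\ge0$ and a rational subspace $S$ of dimension $r\le p-1$. Put $q=p-r$ and $t=r+j$. Let $\pi$ be the orthogonal projection onto $S^\perp$. For a set $I$ of $t$ indices, define

$$T_Ix=\Big(x_I,\ \pi\sum_{i\notin I}x_ic^i\Big),\qquad Z_I=T_IX\subseteq\mathbf R^I\times S^\perp .$$

The ambient space has dimension $t+q=p+j$. Call $(w,\lambda)\in\mathbf Z^I\times\mathbf Z^p$ a *candidate for $(S,I)$* if $\lambda$ is primitive, $S(\lambda)=S$, and the face of $Z_I$ that maximizes $(w,\lambda)$ has dimension $p+j-1$. The set of candidates does not depend on the columns $c^i$ with $i\in I$.

**Lemma 3.1.** *Suppose that $\lambda$ is counted by $N_j$ and that $S(\lambda)=S$. Then there is a set $I$ of $t$ indices such that $(w,\lambda)$ is a candidate for $(S,I)$, where $w_i=\langle\lambda,c^i\rangle$.*

*Proof.* Let $D$ be the direction space of $X(\lambda)$. Since $CD=\lambda^\perp\supseteq S$, the map $\pi C$ has rank $q-1$ on $D$. Its kernel $D_0$ in $D$ has dimension at least $(p-1+j)-(q-1)=t$. Hence there is a set $I$ of $t$ indices for which $x\mapsto x_I$ maps $D_0$ onto $\mathbf R^I$.

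It follows that $x\mapsto(x_I,\pi Cx)$ has rank $t+q-1$ on $D$. So does $T_I$, which differs from this map by an invertible shear. Since $\lambda\in S^\perp$, we have $\langle\lambda,Cx\rangle=\langle(w,\lambda),T_Ix\rangle$. The face of $Z_I$ that maximizes $(w,\lambda)$ is therefore $T_IX(\lambda)$, and it has dimension $p+j-1$. □

**Lemma 3.2.** *If $X$ is a $k$-lattice polytope and $C$ has entries in $\{-K,\dots,K\}$, then there are $O(k^t(nk)^{q-1})$ candidates for $(S,I)$.*

*Proof.* The vertices of $Z_I$ lie in the lattice $L=\mathbf Z^I\times\pi\mathbf Z^p$. This lattice has determinant $1/h(S)$, and its dual is $\mathbf Z^I\times(S^\perp\cap\mathbf Z^p)$. A candidate $\nu=(w,\lambda)$ is primitive in the dual, so $L\cap\nu^\perp$ has determinant $|\nu|/h(S)$. The face $F_\nu$ that maximizes $\nu$ contains a lattice simplex of dimension $p+j-1$. Thus
$$\operatorname{vol}F_\nu\ge\frac{|\nu|}{(p+j-1)!\,h(S)} .$$

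Let $u^1,\dots,u^q$ be an orthonormal basis of $S^\perp$. Orthogonal projection along $(0,u^l)$ multiplies $\operatorname{vol}F_\nu$ by $|\langle\lambda,u^l\rangle|/|\nu|$. The projection of $Z_I$ lies in a box with $t$ sides of length $k$ and $q-1$ sides of length $nkR$.

Distinct candidates have distinct directions. By convexity, the projections of their faces cover almost every point at most twice. This remains true if $Z_I$ is not full-dimensional, since there are then at most two candidates. Summing over $l$ and using $\sum_l|\langle\lambda,u^l\rangle|\ge|\lambda|$, we obtain
$$\sum_{(w,\lambda)}\frac{|\lambda|}{h(S)}\lesssim k^t(nkK)^{q-1}.$$
By Lemma 2.2(c), each term on the left is $\gtrsim K^{q-1}$. □

**Theorem 3.1.** *Let $X$ be a $k$-lattice polytope and let $C$ be $(K,\varphi)$-random. Then*

$$\mathbf EN_0\lesssim(nk)^{p-1},\qquad \mathbf EN_1\lesssim\Big(\frac{nk}K\Big)^p\log K,\qquad \mathbf EN_j\lesssim\Big(\frac{nk}K\Big)^{p-1+j}\quad(j\ge2).$$

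*For $j\ge1$, the same bounds hold for $\mathbf P(\delta\ge j)$. In particular,* (P) *collapses with probability $O((nk/K)^p\log K)$.*

*Proof.* Fix $S$ and $I$, and condition on the columns outside $I$. This fixes the candidates. By independence and Lemma 2.2(b), a given candidate satisfies $w_i=\langle\lambda,c^i\rangle$ for all $i\in I$ with probability $\lesssim(K^{r-p}/h(S))^t$.

There are at most $n^t$ sets $I$, and $t+q-1=p-1+j$. Lemmas 3.1, 3.2 and 2.2(a) therefore give
$$\mathbf EN_j\lesssim(nk)^{p-1+j}\sum_{r=0}^{p-1}\Sigma_r,\qquad \Sigma_r=K^{-(p-r)(r+j)}\sum_{\substack{\dim S=r\\ h(S)\le R^r}}h(S)^{-(r+j)} .$$
Split the last sum into dyadic ranges of the height and apply (1). With $t=r+j$, the sum is $O(K^{r(p-t)})$ if $t<p$, it is $O(\log K)$ if $t=p$, and it is $O(1)$ if $t>p$. These bounds are trivially true for $r=0$. Consequently,
$$\Sigma_r\lesssim\begin{cases}K^{-pj},&t<p,\\ K^{-pj}\log K,&t=p,\\ K^{-(p-r)t},&t>p.\end{cases}$$

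For $j=0$ only the first case occurs, and for $j=1$ only the first two. For $j\ge2$, we have $pj\ge p+j$ and $(p-r)t\ge(p-r)+t-1=p-1+j$. This proves the three estimates. The bounds on $\mathbf P(\delta\ge j)$ follow by applying them to $\hat X$ and $\hat C$ and using Lemma 2.1. □

*Remark 3.1.* For $p=2$, the number of efficient edges of $Y$ is at most $N_0$. Under the hypotheses of the theorem, OUTSET therefore solves $O(nk)$ linear programs on average, whatever the value of $K$.

**Corollary 3.1.** *Let $X$ be a $k$-lattice polytope of dimension at least $p$. Let $G$ have independent columns with densities on $[-1,1]^p$ bounded by $\varphi$. Then $GX$ has $O((nk)^{p-1})$ expected facets. Almost surely, each is the image of a $(p-1)$-dimensional face of $X$.*

*Proof.* Consider $\det[G(x^1-x^0),\dots,G(x^p-x^0)]$ for vertices $x^0,\dots,x^p$ of $X$. It vanishes identically if the vertices are affinely dependent, and is almost surely nonzero otherwise. This gives the second assertion.

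The signs of these determinants determine the facets. Round $KG$ down entrywise to obtain a $(K,\varphi)$-random matrix. Almost surely this matrix gives the same signs as $G$ for all large $K$. Now apply Theorem 3.1 and Fatou's lemma. □

When $K$ is smaller than $n$, collapsing may be typical. The next result limits how large it can make $X_E$. The proof adapts the shifting idea of Ta-Shma [18].

**Theorem 3.2.** *Let $X$ be a 0/1 polytope and let $C$ be uniform. The expected number of efficient extreme points of $X$ is $O(n^{p-1}e^{pn/(2K+1)})$.*

*Proof.* A 0/1 polytope of dimension $s$ has at most $2^s$ vertices, so we may assume that $\dim X\ge p$. Fix a vertex $x$. Form $C'$ from $C$ by adding independent noise to all entries. In column $i$, the noise is uniform on $(0,1)$ if $x_i=1$ and on $(-1,0)$ if $x_i=0$.

For $\lambda>0$, the point $x$ is the unique maximizer of $\lambda^T(C'-C)$ on $[0,1]^n$. Hence, if $x$ is efficient for $C$, then $x$ is the unique maximizer on $X$ of some weighted sum of the rows of $C'$.

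Let $G$ be uniform on $[-K-1,K+1]^{p\times n}$. The density of $C'$ is at most $(1+1/(2K+1))^{pn}$ times that of $G$. Summing over $x$, we find that the required expectation is at most $e^{pn/(2K+1)}$ times the expected number of vertices of $GX$. By Corollary 3.1, applied after scaling, $GX$ has $O(n^{p-1})$ expected facets, each with at most $2^{p-1}$ vertices. □

## 4. SHARPNESS

In this section $C$ is uniform. Let $W$ be the set of primitive vectors in $\{1,\dots,\lfloor\sqrt K\rfloor\}^p$. Notice that $|W|^2\le K^p$.

**Lemma 4.1.** *Let $c$ and $c'$ be independent uniform columns.*

(a) $\sum_{\lambda\in W}|\lambda|^{-p}\gtrsim\log K$.

(b) *For $\lambda\in W$, each of $\mathbf P(\langle\lambda,c\rangle=0)$, $\mathbf P(\langle\lambda,c-c'\rangle=0)$ and $\rho(\lambda)$ is at most $1/K$ and has order $1/(|\lambda|K)$.*

(c) *For distinct $\lambda,\lambda'\in W$, the pair $(\langle\lambda,c\rangle,\langle\lambda',c\rangle)$ takes each value with probability at most $K^{-2}$.*

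*Proof.* (a) At least $H^{p-1}$ positive integer vectors have largest entry $H$. The sum over all vectors in the box is thus $\gtrsim\sum_{H\le\sqrt K}1/H\gtrsim\log K$. It exceeds the sum over primitive vectors by a factor of at most $\sum_{a\ge1}a^{-p}$.

(b) Both probabilities are at most $\rho(\lambda)$, and conditioning on all but one entry gives $\rho(\lambda)\le1/K$. Let $e^i$ denote the unit vectors. The vectors $\lambda_ie^1-\lambda_1e^i$ span $\lambda^\perp$ and have length at most $R$. So $S(\lambda)=\lambda^\perp$, and Lemma 2.2(b) gives $\rho(\lambda)\lesssim1/(|\lambda|K)$.

Conversely, $\langle\lambda,c\rangle$ takes $O(|\lambda|K)$ values. The lower bound for $c-c'$ follows from the Cauchy–Schwarz inequality. Also, $\gtrsim K^{p-1}/|\lambda|$ points of $\{0,\dots,K\}^p$ share one value. Subtracting one of these points from all of them gives the lower bound for $c$.

(c) The two vectors are linearly independent. Condition on all entries of $c$ except two that correspond to a nonzero minor. □

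**Theorem 4.1.** (a) *If $n\ge p$ and $X=[0,1]^n$, then* (P) *collapses with probability $\asymp\min\{1,(n/K)^p\log K\}$.*

(b) *If $n\ge p(k+1)$, the largest probability of collapsing over all $k$-lattice polytopes in $\mathbf R^n$ is $\asymp\min\{1,(nk/K)^p\log K\}$.*

*Proof.* The upper bounds are in Theorem 3.1. For the lower bounds, choose $p$ disjoint groups of $\lfloor n/p\rfloor$ coordinates. We define a set $G_l$ of $m$ vectors supported on the $l$th group.

In case (a), let $k=1$ and $m=\min\{\lfloor n/p\rfloor,K\}$, and let $G_l$ consist of $m$ unit vectors.

In case (b), pack each group with disjoint complete graphs on $k+1$ vertices. This gives $\asymp nk$ edges in each group. Keep $m$ of them, where $m$ is the smaller of their number and $K$. Let $G_l$ consist of the vectors $e^a-e^b$, one for each retained edge $ab$ in the group. Let $X$ be the Minkowski sum of all the corresponding segments $[e^a,e^b]$. The degrees are at most $k$, so $X$ is a $k$-lattice polytope.

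In both cases $m\le K$ and $m\asymp\min\{nk,K\}$. Put
$$U_l(\lambda)=\#\{g\in G_l\mid\langle\lambda,Cg\rangle=0\},\qquad U=\sum_{\lambda\in W}\prod_{l=1}^pU_l(\lambda).$$
If $U>0$, then some efficient face $X(\lambda)$ contains segments in $p$ independent directions. Its image lies in a hyperplane, so (P) collapses.

Let $a(\lambda)=\mathbf EU_l(\lambda)$. By Lemma 4.1, $a(\lambda)\le1$ and $a(\lambda)\asymp m/(|\lambda|K)$. The groups are independent, so
$$\mu:=\mathbf EU=\sum_{\lambda\in W}a(\lambda)^p\gtrsim(m/K)^p\log K. \tag{3}$$

For distinct $g,g'\in G_l$, consider the events $\langle\lambda,Cg\rangle=0$ and $\langle\lambda',Cg'\rangle=0$. In case (a) they are independent. In case (b), conditioning on the common column, if there is one, bounds their joint probability by $\rho(\lambda)\rho(\lambda')$. Adding the terms with $g=g'$ and using Lemma 4.1, we get
$$\mathbf E[U_l(\lambda)U_l(\lambda')]\le\kappa\,a(\lambda)a(\lambda')+\begin{cases}a(\lambda),&\lambda=\lambda',\\ m/K^2,&\lambda\ne\lambda',\end{cases}$$
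where $\kappa=1$ in case (a) and $\kappa=O(1)$ in case (b).

Raise this to the power $p$ and sum over $\lambda$ and $\lambda'$. Minkowski's inequality and $|W|^2\le K^p$ give
$$\mathbf EU^2\le(\kappa+1)^p\mu+\big(\kappa\mu^{2/p}+m/K\big)^p. \tag{4}$$
By (3), the right side is $O(\mu+\mu^2)$. Hence $\mathbf P(U>0)\ge\mu^2/\mathbf EU^2\gtrsim\min\{1,\mu\}$, and (3) completes the proof. □

**Corollary 4.1.** *Let $n\to\infty$. If $K/(n(\log n)^{1/p})\to\infty$, the probability of collapsing tends to zero uniformly over 0/1 polytopes. If this ratio tends to zero, the probability for the cube tends to one.*

*Proof.* The first assertion follows from Theorem 3.1. For the second, suppose first that $K\ge\sqrt n$. Then (3) gives $\mu\to\infty$, and (4) with $\kappa=1$ gives $\mathbf EU^2\le(1+o(1))\mu^2$. If $K<\sqrt n$, the number of columns orthogonal to $(1,\dots,1)$ is binomial with mean $\gtrsim\sqrt n$. It is at least $p$ with probability tending to one. □

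*Remark 4.1.* Let $b$ be the binomial variable just used, whose success probability is $\asymp1/K$. The cube has an efficient face of dimension $b$, so $\delta\ge b-p+1$. For $n\ge p-1+j$, this gives $\mathbf P(\delta\ge j)\gtrsim\min\{1,n/K\}^{p-1+j}$, which matches Theorem 3.1 when $j\ge2$.

The same face has $\mathbf E2^b=e^{\Omega(n/K)}$ expected vertices. With Theorem 3.2, it follows that the expected number of efficient extreme points is polynomially bounded over all 0/1 polytopes exactly when $K=\Omega(n/\log n)$.

## 5. GENERAL POLYTOPES

We now assume only that $X=\{x\in\mathbf R^n\mid Ax=d,\ x\ge0\}$ is nonempty and compact. All $n$ columns of $C$ are random, including those of any slack variables. The case $t=1$ of the next lemma is essentially the isolation argument of [8].

**Lemma 5.1.** *Let $w_1,\dots,w_n$ be independent, each taking any given value with probability at most $\rho$. The face of $X$ that maximizes $w$ has dimension at least $t$ with probability at most $(n\rho)^t$.*

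*Proof.* Suppose that this face contains faces $F_0\subset\dots\subset F_t$ with $\dim F_l=l$. Choose $i_l$ so that $x_{i_l}$ vanishes on $F_{l-1}$ but not on $F_l$. These indices are distinct. Let
$$X_l=\{x\in X\mid x_{i_s}=0\text{ for }s>l\}\supseteq F_l.$$
Over $X_l$, the objective has one maximizer with $x_{i_l}=0$ and another with $x_{i_l}>0$.

Given the other coefficients, this happens for at most one value of $w_{i_l}$, because any increase makes $x_{i_l}$ positive at every maximizer. That value does not depend on $w_{i_s}$ for $s>l$. For a fixed sequence of indices, reveal the remaining coefficients first and then $w_{i_1},\dots,w_{i_t}$ in order. All $t$ coincidences occur with probability at most $\rho^t$, and there are at most $n^t$ sequences. □

**Theorem 5.1.** *Let $A$ be an integer matrix whose subdeterminants have absolute value at most $\Delta$, where $\Delta\ge1$, and let $d$ be real. If $C$ is $(K,\varphi)$-random, then* (P) *collapses with probability*
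$$O\big(n^p(n\Delta)^{p(p-1)}K^{-p}\log(n\Delta K)\big).$$

*Proof.* By Cramer's rule, every edge of $\hat X$ has an integer direction vector with entries at most $\Delta$ in absolute value. Put $R'=(n+2p)\Delta R$. Every facet weight of $(\hat X,\hat C)$ belongs to the fixed set of primitive $\lambda$ for which $\lambda^\perp$ is spanned by integer vectors of length at most $R'$.

Such a vector has $|\lambda|\le(R')^{p-1}$. By (2), applied with $R'$, it also has $\rho(\lambda)\lesssim(n\Delta)^{p-1}/(|\lambda|K)$. Apply Lemma 5.1 to $\hat X$ with $w=\hat C^T\lambda$ and $t=p$, and sum over these $\lambda$. Since $\sum|\lambda|^{-p}\lesssim\log R'$, the result follows from Lemma 2.1. □

For one criterion, Lemma 5.1 needs no bound on $\Delta$. For two criteria this is no longer so, because the efficient set can pass through exponentially many faces, each of which offers a chance to collapse. The following construction uses a Klee–Minty cube, whose large planar shadows are known; see Gärtner et al. [9].

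Let $\ell_1,\dots,\ell_s$ be integer linear forms whose only common zero is the origin. Call $z\ne0$ *elementary* if the forms that vanish at $z$ have only the multiples of $z$ as common zeros.

**Lemma 5.2.** *Let $p=2$. There is a rational polytope $X$ in standard form with $O(s)$ variables, including distinct variables $x_1$, $x_2$ and $x_{\sigma,i,\pm}$ for $\sigma=\pm1$ and $1\le i\le s$, with the following property.*

*Let $C$ be an integer matrix with entries at most $2^s$ in absolute value and with $\det[c^1,c^2]\ne0$. Let $b^{\sigma,i}$ be the column of $x_{\sigma,i,+}$ minus that of $x_{\sigma,i,-}$. Suppose that for each $\sigma$ some elementary $z$ satisfies*
$$\sum_{i=1}^s\ell_i(z)\,b^{\sigma,i}=0. \tag{5}$$
*Then* (P) *collapses.*

*Proof.* Put $B=6\cdot2^s$. Choose $r=O(s)$ with $2^{2-r}\le B^{-3}$, and let
$$Q=\{\xi\in\mathbf R^{r+s}\mid|\xi_i|\le1-\xi_{i+1}/3\text{ for all }i\},\qquad\xi_{r+s+1}=0.$$
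On $Q$ we have $|\xi_i|\le3/2$, so all the right sides are positive. Put
$$\eta_i(\xi)=1-\xi_{i+1}/3-\xi_i,\qquad f(\xi)=\sum_{i=2}^{r+s}6^{1-i}\xi_i.$$

For $u\in[-1,1]$, define $u_1=u$ and $u_{i+1}=1-2|u_i|$. Comparing coefficients shows that
$$u\xi_1+f(\xi)=\text{const}-\sum_{i=1}^{r+s}6^{1-i}\big[\,|u_i|(1-\xi_{i+1}/3)-u_i\xi_i\,\big].$$
Each bracket is nonnegative on $Q$. If $u_1,\dots,u_{r+s}$ are nonzero, the brackets vanish together at exactly one point $\xi^*$. This point is the unique maximizer, and $\eta_i(\xi^*)=0$ exactly when $u_i>0$.

The map $u\mapsto u_{r+1}$ sends each open dyadic subinterval of $[-1,1]$ of length $2^{1-r}$ onto $(-1,1)$, and $u_1,\dots,u_r$ are nonzero there. Each open half of $(-1,1)$ is in turn sent onto $(-1,1)$ by one step of the recursion. Hence every subinterval of length $B^{-3}$ realizes all $2^s$ patterns of strict signs of $u_{r+1},\dots,u_{r+s}$.

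Now let
$$\tilde Q=\{(\xi,z)\mid\xi\in Q,\ |\ell_i(z)|\le\eta_{r+i}(\xi)\text{ for all }i\}.$$
Take two copies, with coordinates $(\xi^\sigma,z^\sigma)$ for $\sigma=\pm1$. The variables of $X$ are the slacks of all inequalities in both copies, among them $x_{\sigma,i,\pm}=\eta_{r+i}(\xi^\sigma)\pm\ell_i(z^\sigma)$, together with
$$x_1=a_1+M(\xi^{+}_1+\xi^{-}_1)/B,\qquad x_2=a_2+M\big(f(\xi^{+})-f(\xi^{-})\big).$$
Here $M$ is a large integer, and the integers $a_1,a_2$ make $x_1,x_2$ nonnegative. These formulas define an injective affine map. The image $X$ of $\tilde Q\times\tilde Q$ is the nonnegative part of a rational affine subspace, so it is in standard form.

Let $C$ satisfy the hypotheses. For $\lambda=(1,\tau)$, put $\omega_l=\langle\lambda,c^l\rangle$, $l=1,2$. Since $c^2$ is a nonzero integer vector, $|\omega_2|\ge1$ for all $\tau$ in at least one of the intervals $[1,2]$ and $[4,5]$. On that interval, $\omega_2$ has a constant sign $\sigma$, and $|\omega_1|,|\omega_2|\le B$. The function $u=\omega_1/(B|\omega_2|)$ takes values in $[-1,1]$, and
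$$\Big|\frac{du}{d\tau}\Big|=\frac{|\det[c^1,c^2]|}{B\omega_2^2}\ge B^{-3}.$$
Let $z$ be elementary and satisfy (5) for this $\sigma$. By the preceding paragraphs, we can choose $\tau$ so that $\xi^*$ is unique and $\eta_{r+i}(\xi^*)=0$ exactly when $\ell_i(z)=0$.

The face $\xi=\xi^*$ of $\tilde Q$ is then a segment of positive length in direction $z$. The objective $\langle\lambda,Cx\rangle$ separates over the two copies. Its part on copy $\sigma$ is
$$M|\omega_2|\big(u\xi_1+f(\xi)\big)$$
plus a linear function independent of $M$. For large $M$, all its maximizers lie in this segment. By (5), $Cx$ is constant along the segment. The whole segment, paired with a maximizer in the other copy, is therefore efficient and has one outcome. There are finitely many matrices $C$, so one value of $M$ serves for all. □

**Theorem 5.2.** *Let $p=2$ and let $C$ be uniform.*

(a) *For every polytope in standard form with $n$ variables,* (P) *collapses with probability at most $2^n/K$.*

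(b) *There is a constant $\gamma>0$ such that, for all large $n$, some rational polytope in standard form with $n$ variables has the following property. For every $K$ with $2\le K\le2^{\gamma n}$,* (P) *collapses with probability at least $1-2/K$.*

*Proof.* Put $D=2K+1$. A nonzero polynomial of degree at most two in the entries of $C$ vanishes with probability at most $2/D\le1/K$ [16].

(a) If (P) collapses, then $C$ maps an edge to a point or a two-dimensional face into a line. For a given face this has probability at most $1/K$, and $X$ has at most $2^n$ nonempty faces.

(b) Let $m$ be large and let $H=\lceil\sqrt m\rceil$. Use coordinates $\theta_a$ and $z_{a,i}$ for $1\le a\le9$ and $1\le i\le m$. Apply Lemma 5.2 to the forms
$$z_{a,i},\qquad\theta_a-z_{a,i},\qquad\alpha\theta_a-\alpha'\theta_{a'}\quad(a<a',\ \ \alpha,\alpha'\in\{-H,\dots,H\}).$$
Their number $s$ satisfies $m\le s=O(m)$. Let $K\le2^{m/4}$, and fix $\sigma$. The vectors $b^{\sigma,l}$ are independent and uniform modulo $D$.

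For $J\subseteq\{1,\dots,m\}$, let $z(a,J)$ be the vector with $\theta_a=1$, with $z_{a,i}=1$ for $i\in J$, and with all other coordinates zero. Let $v(a,J)$ be the left side of (5) at this vector.

If $J\ne J'$, each of $v(a,J)$ and $v(a,J')$ contains, with coefficient one, a vector $b^{\sigma,l}$ absent from the other. For fixed $a$, the $2^m$ vectors $v(a,J)$ are therefore pairwise independent and uniform modulo $D$. By Chebyshev's inequality, one of them is zero modulo $D$, except with probability $D^22^{-m}$.

Suppose that $v(a,J_a)=Dy^a$ with $y^a\in\mathbf Z^2$ for all nine values of $a$. The entries of $y^a$ are at most $sH$ in absolute value. As $\alpha$ ranges over $\{0,\dots,H\}^9$, the sum $\sum_a\alpha_ay^a$ takes at most $(18sH^2+1)^2=O(m^4)$ values. Since $(H+1)^9\ge m^{9/2}$, two of these sums coincide when $m$ is large. This gives a nonzero $\alpha\in\{-H,\dots,H\}^9$ with $\sum_a\alpha_ay^a=0$.

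The vector $z=\sum_a\alpha_az(a,J_a)$ satisfies (5). It is also elementary. The forms $\alpha_{a'}\theta_a-\alpha_a\theta_{a'}$ vanish at $z$ and force $\theta$ to be a multiple of $\alpha$. For each $a$ and $i$, one of $z_{a,i}$ and $\theta_a-z_{a,i}$ vanishes at $z$, and these forms determine the other coordinates from $\theta$.

Allowing for both signs $\sigma$ and for the event $\det[c^1,c^2]=0$, we see that the hypotheses of Lemma 5.2 fail with probability at most
$$1/K+18D^22^{-m}\le2/K$$
for large $m$. Finally, take $m$ proportional to $n$ and add variables fixed at zero to reach exactly $n$ variables. □

## 6. ILLUSTRATIVE PROBLEM

Let $X=[0,1]^3$ and
$$C=\begin{bmatrix}2&3&-1\\-2&-3&2\end{bmatrix}.$$
The set $X_E$ consists of the square $x_3=1$, with weight $(1,1)$, and the edge $x_1=x_2=1$, with weight $(2,1)$. Its five extreme points have the outcomes
$$(5,-5),\quad(4,-3),\quad(2,-1),\quad(1,0),\quad(-1,2).$$
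These are all different. Nevertheless the problem collapses, since $(1,0,1)$ and $(0,2/3,1)$ both have outcome $(1,0)$. Ruling out ties between efficient extreme points is thus not enough to rule out collapsing.

The cause here is a pair of parallel columns. Consider now $[0,1]^n$ with two uniform criteria. A positive primitive weight with largest entry $H$ is orthogonal to exactly $2\lfloor K/H\rfloor$ possible nonzero columns. The number of such weights with largest entry at most $H$ is asymptotic to $6H^2/\pi^2$. By partial summation, the expected number of pairs of nonzero columns orthogonal to a common positive weight is
$$\binom n2\Big(\frac3{\pi^2}+o(1)\Big)\frac{\log K}{K^2}\qquad(K\to\infty).$$
A single weight contributes only $O(n^2/K^2)$. The logarithm arises because each dyadic range of $H$ up to $K$ contributes a comparable amount. By Theorem 3.1, no 0/1 polytope, including the matching and traveling salesman polytopes, collapses with a probability of larger order.

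## 7. CONCLUDING REMARKS

For 0/1 polytopes and a fixed number of uniform criteria, the results identify two scales. The expected number of efficient extreme decisions can be superpolynomial only when $K$ falls below the order $n/\log n$. Collapsing can remain likely up to $n(\log n)^{1/p}$, and beyond this scale $X_E$ and $Y_E$ have the same facial structure with probability tending to one. Throughout, $Y$ has $O(n^{p-1})$ expected faces of dimension $p-1$. The savings from avoiding redundant decisions, which motivate [2], should therefore be sought in problems with small coefficients, with structured criteria such as repeated columns, or with feasible sets that are not small lattice polytopes.

Several points remain open. We have not determined how the constants depend on $p$, or the correct order when $n<p(k+1)$. We also make no claim that the dependence on $n$ and $\Delta$ in Theorem 5.1 is best possible.
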